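# The price of stationarity in Markov games is, up to a constant factor, the distance to memoryless stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite two-person zero-sum Markov games in which each transition produces a signal from a finite set, and the payoff is an arbitrary bounded Borel function of the signals. The price of stationarity of such a payoff is the worst loss, over all these games, caused by restricting both players to stationary strategies. We show that it equals, up to an absolute constant factor, the uniform distance from the payoff to the payoffs generated by memoryless randomized stopping times. The constant depends neither on the number of signals nor on any horizon. For continuous payoffs the approximating payoff is discounted, with discount factors depending on the signal. In that case successive approximation attains, up to a constant factor, the best worst-case guarantee of any method that delivers stationary strategies.

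## 1. Introduction and notations

Let $C$ be a finite set of *signals*. A *game form* consists of a finite state space $S$, finite nonempty action sets $K_x$ for player $P_1$ and $L_x$ for player $P_2$ ($x\in S$), and probabilities $p(c,y|x,k,\ell)$. When the players simultaneously choose $k$ and $\ell$ in state $x$, this is the probability that signal $c$ is produced and the next state is $y$. A signal may record, for example, a reward and the duration of a transition.

A *criterion* is a bounded Borel function $\varphi$ on $C^\infty$, with the product topology. If the signals are $w=c_1c_2\ldots$, then $P_2$ pays $\varphi(w)$ to $P_1$. Finite words of signals are denoted by $u$.

Strategies $\pi$ for $P_1$ and $\rho$ for $P_2$ may randomize and may use the whole history. The expected payoff from state $x$ is $V(\pi,\rho)(x)$. A policy $f$ for $P_1$, or $g$ for $P_2$, assigns a mixed action to each state and defines a stationary strategy $f^{(\infty)}$ or $g^{(\infty)}$. Put

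$$\operatorname{gap}(f,g):=\max_{x\in S}\Big[\sup_\pi V(\pi,g^{(\infty)})(x)-\inf_\rho V(f^{(\infty)},\rho)(x)\Big].$$

This is the distance between the upper and lower bounds on the value that the two policies provide. The *price of stationarity* of $\varphi$ is

$$\Delta(\varphi):=\sup_{\text{game forms}}\ \inf_{f,g}\ \operatorname{gap}(f,g).$$

Two variants will be used.

- $\Delta_1(\varphi)$ admits only forms in which at most one state offers a choice of actions.
- $\Delta_{\rm MDP}(\varphi)$ admits only nonrandomized policies, and only forms in which one of the players never has a choice. These forms are the maximizing and the minimizing Markov decision processes.

Shapley [11] proved that $\Delta=0$ for discounted rewards, and Everett [8] did so for recursive games. Following Wessels [14], Van der Wal [13] used stopping times to construct successive approximation algorithms which deliver policies with an arbitrarily small gap. He observed that a game ended by a stopping time need not have stationary optimal strategies, and proved that it has them if the stopping time is transition memoryless.

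Our question is how far this approach reaches. An algorithm needs only nearly optimal strategies. So there might be criteria, quite unlike those of Shapley and Everett, for which stationary strategies always lose little. We prove that there are none. If $d(\varphi)$ is the uniform distance from $\varphi$ to the criteria generated by memoryless randomized stopping times, then

$$d(\varphi)/\Lambda\ \le\ \Delta_1(\varphi)\ \le\ \Delta(\varphi)\ \le\ 2d(\varphi)$$

for every finite $C$ and every criterion $\varphi$, where $\Lambda$ is an absolute constant.

The closest earlier result is due to Kozachinskiy [10]. He showed that a continuous criterion is discounted, with factors depending on the signal, if every maximizing Markov decision process has an exactly optimal nonrandomized policy. Chatterjee, Doyen and Singh [6] studied the corresponding question for weighted averages. Gimbert and Zielonka [9] showed that exactly optimal nonrandomized policies carry over from decision processes to perfect information games; see [3] for finite memory. In utility theory, discount factors depending on the outcome were axiomatized by Epstein [7], and approximate versions of axioms were studied by Chambers and Echenique [4].

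The exact characterizations in [7] and [10] rest on an identity $\varphi(cw)=r(c)+\beta(c)\varphi(w)$. An approximate version of this identity is not enough for our purpose, even if it holds uniformly for all prefixes (remark 1). Instead we attach to each signal a random stop which offsets its effect, and show that all sequences of such compensated signals are worth nearly the same. The main difficulty is that policies may randomize. We deal with this by games modelled on the Big Match (see Blackwell and Ferguson [2]).

Section 2 introduces the memoryless criteria and the test games. Section 3 treats randomization, and section 4 proves the main theorem. Section 5 gives the consequences for successive approximation and for games ended by an arbitrary almost surely finite stopping time.

## 2. Stopping times

**Definition 1.** Let $\beta:C\to[0,1]$, $v:C\to\mathbb R$ and $t\in\mathbb R$. Define affine maps on $\mathbb R$ by

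$$T_c(z):=(1-\beta(c))v(c)+\beta(c)z,\qquad T_{c_1\ldots c_n}:=T_{c_1}\circ\cdots\circ T_{c_n}.$$

The criterion $\psi(c_1c_2\ldots):=\lim_n T_{c_1\ldots c_n}(t)$ is called *memoryless*. It is called *discounted* if $\beta(c)<1$ for all $c$. The supnorm distances from $\varphi$ to the memoryless and to the discounted criteria are denoted by $d(\varphi)$ and $d_0(\varphi)$.

Thus $\psi$ is the expected payoff if after each signal $c$ play stops with probability $1-\beta(c)$ and final payoff $v(c)$, while $t$ is paid if play never stops.

**Theorem 1.** *Every criterion satisfies $\Delta(\varphi)\le 2d(\varphi)$ and $\Delta_{\rm MDP}(\varphi)\le 2d_0(\varphi)$.*

**Proof.** Let $\psi$ be memoryless. After subtracting $t$ we have a finite recursive game: payments are made only at termination, and infinite play pays zero. In such a game both players have, for each $\varepsilon>0$, a stationary strategy that is $\varepsilon$-optimal for all starting states ([8]; see also [12]). Observing the signals gives no advantage against a stationary strategy, since a player could draw them himself from their conditional distribution given the transitions. Hence $\Delta(\psi)=0$.

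Discounted decision processes have optimal nonrandomized policies [1], [11], so $\Delta_{\rm MDP}(\psi)=0$ for discounted $\psi$. Finally, replacing $\psi$ by $\varphi$ changes any gap by at most $2\sup|\varphi-\psi|$. □

**Remark 1.** Let $C=\{0,1\}$, $0<\beta<1$, and $\varphi(w)=(1-\beta)\sum_{n\ge1}\beta^{n-1}|c_{n+1}-c_n|$. For every word $u$ of length $n$, $\varphi(uw)$ is within $1-\beta$ of a constant plus $\beta^n\varphi(w)$. Nevertheless $d(\varphi)\ge\frac12$, however close $\beta$ is to 1. Indeed, $\varphi$ is 0 on both constant sequences and 1 on $0101\ldots$, whereas a memoryless $\psi$ satisfies $\psi(0101\ldots)\le\max\{\psi(00\ldots),\psi(11\ldots)\}$.

For the converse of theorem 1 we need some special game forms.

**Definition 2.** A *source* is the distribution of the signal sequence in a game form without choices, with a given starting state. For a source $\sigma$, we write $\varphi(u\sigma)$ for the expectation of $\varphi(uw)$ when $w$ has distribution $\sigma$.

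A finite mixture of sources is a source, and so is a source preceded by a word.

**Definition 3.** A *move* is a lottery over signals and finitely many sources. A matrix $(m_{k\ell})$ of moves defines a game form with one decision state, in which the actions $k,\ell$ cause a draw from $m_{k\ell}$. If a signal is drawn, it is produced and the system stays in the decision state. If a source is drawn (an *exit*), that source produces the present and all later signals. We write $e(m)$ for the exit probability of $m$, and $G(m)$ for the expected payoff when $m$ is repeated.

The policies $f,g$ yield $G(m_{fg})$, where $m_{fg}:=\sum_{k,\ell}f_kg_\ell m_{k\ell}$.

From now on $\varphi$ is a fixed criterion and $\delta>\Delta_1(\varphi)$. Interchanging the players shows that also $\delta>\Delta_1(1-\varphi)$.

**Lemma 1.**

i) *Consider a matrix of moves. If for every $f$ some $g$ has $G(m_{fg})\le\alpha$, and for every $g$ some $f$ has $G(m_{fg})\ge\alpha'$, then $\alpha'\le\alpha+\delta$.*

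ii) *For each word $u$ and nonempty $B\subset C$ there are sources $\sigma,\sigma'$ of independent identically distributed signals from $B$ such that*
$$\varphi(u\sigma')-\delta\le\varphi(uw)\le\varphi(u\sigma)+\delta\quad\text{for all }w\in B^\infty .$$

iii) *If two sources satisfy $\varphi(\sigma)>\varphi(\sigma')+2\delta$, then $\varphi(u\sigma)\ge\varphi(u\sigma')-2\delta$ for every $u$.*

**Proof.** i) Apply the two assumptions to a pair of policies with gap at most $\delta$.

ii) Let a chain of states produce $u$ and lead to a state where $P_1$ chooses a signal from $B$ at every step. A policy with gap at most $\delta$ gives $\sigma$. Giving the choice to $P_2$ yields $\sigma'$.

iii) Let the chain lead to a state where $P_1$ chooses between exits to $\sigma$ and to $\sigma'$. Take a policy with gap at most $\delta$. Starting in the decision state, we see that it chooses $\sigma$ with probability greater than $\frac12$. Starting at the head of the chain, we obtain the assertion. □

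Our aim is to find a memoryless criterion within $O(\delta)$ of $\varphi$. *All constants implied by $O(\cdot)$ are absolute.*

Let $\delta_0>0$ be a sufficiently small absolute constant. If $\delta\ge\delta_0(\sup\varphi-\inf\varphi)$, a constant criterion will do. Otherwise lemma 1 ii) gives sources $\sigma_1,\sigma_0$ with $\varphi(\sigma_1)\ge\sup\varphi-\delta$ and $\varphi(\sigma_0)\le\inf\varphi+\delta$. After a positive affine transformation of $\varphi$, and the corresponding scaling of $\delta$, we may therefore assume

$$\varphi(\sigma_0)=0,\qquad\varphi(\sigma_1)=1,\qquad-\delta\le\varphi\le1+\delta,\qquad\delta\le2\delta_0 .$$

For $0\le z\le1$ put $\sigma_z:=z\sigma_1+(1-z)\sigma_0$ and

$$a_u(z):=\varphi(u\sigma_z).$$

We extend $a_u$ to an affine map on $\mathbb R$. For the empty word it is the identity $I$. Affine maps are measured by $\|a\|:=\max\{|a(0)|,|a(1)|\}$. Note that

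$$\|a\|\le3\max\{|a(\tfrac13)|,|a(\tfrac23)|\}.\tag{1}$$

**Lemma 2.** *For every word $u$ the slope of $a_u$ lies in $[-2\delta,1+2\delta]$, and for every source $\sigma$*

$$\varphi(u\sigma)=a_u(\varphi(\sigma))+O(\delta).$$

**Proof.** The bounds on the slope follow from lemma 1 iii) and the bounds on $\varphi$. Let $\sigma':=\frac12\sigma+\frac12\sigma_{1/2}$ and $y:=\varphi(\sigma')=\frac12\varphi(\sigma)+\frac14$. Comparing $\sigma'$ with $\sigma_{y-3\delta}$ and $\sigma_{y+3\delta}$ by lemma 1 iii) gives $\varphi(u\sigma')=a_u(y)+O(\delta)$. Subtract $\frac12a_u(\frac12)$ from both sides and multiply by 2. □

## 3. Randomized policies

Let $q$ be a nonnegative vector on $C$ with $e:=1-\sum_cq(c)>0$, and let $0\le z\le1$. By $(q,z)$ we denote the move that draws $c$ with probability $q(c)$, $\sigma_1$ with probability $ez$, and $\sigma_0$ with probability $e(1-z)$. We call $z$ its *level*. When such moves are mixed, the vectors $q$ are averaged with the mixing weights. The levels are averaged with weights proportional to the mixing weight times the exit probability.

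We have $G(q,z)=A_q(z)$, where

$$A_q:=e\sum_{n\ge0}\ \sum_{c_1,\ldots,c_n}q(c_1)\cdots q(c_n)\,a_{c_1\ldots c_n}.$$

The affine map $A_q$ depends continuously on $q$ in the region $e>0$, and $A_0=I$.

Put $\eta:=1/100$ and $\kappa:=1/101$. Let numbers $e_c\in(0,1]$ be given, and let $q_c:=(1-e_c)1_c$, where $1_c$ is the unit vector of $c$. Let $\Sigma$ be the convex hull of $0$ and the $q_c$. Throughout this section we assume

$$\|A_q-I\|\le\eta\quad\text{for all }q\in\Sigma.\tag{2}$$

In particular these maps have slopes in $[0.98,1.02]$.

Fix $\theta\in\{\frac13,\frac23\}$. The *compensated moves* are

$$m_\ast:=(0,\theta),\qquad m_c:=(q_c,A_{q_c}^{-1}(\theta)),\quad c\in C .$$

Each of them has $G=\theta$. Let $Q$ be their convex hull. By (2), every move in $Q$ has its level within $\eta$ of $\theta$, and hence $|G-\theta|\le2\eta$ on $Q$. We will improve this bound to $O(\delta)$. The tool is a game in which $P_1$ can bet that $P_2$ avoids a distinguished column.

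**Lemma 3.** *Let $R\subset Q$ be convex, let $M:=\sup_RG$ and let $m\in R$. Suppose that a matrix of moves from $R$, with columns $0,1,\ldots,N$, has the following properties.*

a) *Within each column, the exit probabilities differ by at most a factor 2.*

b) *For every $f$ some column $\ell\ge1$ has $G(m_{f\ell})\le\alpha$.*

c) *For every $g$ there is an $f$ with $m_{fg}=m$ or with $g_0\,e(m_{f0})\le\frac45e(m_{fg})$.*

*Then $G(m)\le\kappa\alpha+(1-\kappa)M+\delta$.*

**Proof.** Add a *betting* copy of each row. In this copy the level is lowered by $\eta$ in column 0 and raised by $24\eta$ in the other columns. All levels remain in $[0,1]$.

Consider a policy of $P_1$ in the enlarged matrix. Let $b$ be its probability of betting, and let $f$ be the induced distribution on the original rows. By a), in each column the betting rows carry a fraction between $b/2$ and $2b$ of the exit probability. So column 0 yields at most $M-0.49\,\eta b$, and the column given by b) yields at most $\alpha+49\,\eta b$. Averaging with weights $1-\kappa$ and $\kappa$ shows that one of these columns yields at most $\kappa\alpha+(1-\kappa)M$.

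Now consider a policy $g$, and take $f$ from c). In the first case $P_1$ obtains $G(m)$ without betting. In the second case let him use the betting copy of $f$. This raises the level of $m_{fg}$ by at least $\frac15\cdot24\eta-\frac45\eta=4\eta$, so that it is at least $\theta+3\eta$. By (2) the payoff is at least $\theta+2\eta\ge G(m)$.

The assertion follows from lemma 1 i). □

**Lemma 4.** *Under assumption (2), $G(m)=\theta+O(\delta)$ for all $m\in Q$.*

**Proof.** It suffices to prove the upper bound. The lower bound then follows by passing to $1-\varphi$, interchanging $\sigma_0$ and $\sigma_1$, and replacing $\theta$ by $1-\theta$.

*Step 1: two moves.* Let $R\subset Q$ be convex and $M=\sup_RG$. Let $m=\lambda m_1+(1-\lambda)m_2$, with $m_1,m_2\in R$, $0\le\lambda\le1$ and $\lambda e(m_1)\ge\frac12e(m)$. We claim that

$$G(m)\le\kappa G(m_1)+(1-\kappa)M+\delta.\tag{3}$$

Put $m':=(m-\frac\lambda2m_1)/(1-\frac\lambda2)$, which belongs to $R$. We apply lemma 3 to the matrix

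$$\begin{pmatrix}m&m_1\\ m'&m_1\end{pmatrix}$$

with columns 0 and 1. Property a) holds because $\frac12e(m)\le e(m')\le2e(m)$. Property b) holds with $\alpha=G(m_1)$.

To check c), suppose first that $g_1\le\lambda/2$. Then $(m-g_1m_1)/(1-g_1)$ lies between $m$ and $m'$, so some $f$ has $m_{fg}=m$. If $g_1>\lambda/2$, take the first row. Column 1 then contributes at least $e(m)/4$ to the exit probability, and column 0 at most $e(m)$. This proves c), and hence (3).

*Step 2: edges.* Let $R$ be the segment between two compensated moves. For any point of $R$, one of the endpoints carries at least half of the exit probability. So (3) gives $M\le\kappa\theta+(1-\kappa)M+\delta$. Hence

$$G\le\theta_1:=\theta+\delta/\kappa$$

on every such segment.

*Step 3: arbitrary mixtures.* Let $m\in Q$. Let $R$ be the set of moves in $Q$ with exit probability $e(m)$, and let $M=\sup_RG$. Since $R$ is the intersection of $Q$ with a hyperplane, its vertices $n_1,\ldots,n_N$ lie on the segments of step 2. Thus $G(n_i)\le\theta_1$. Write $m=\sum_i\lambda_in_i$ as a convex combination.

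Consider the polytope of stochastic matrices $X=(x_{\ell i})$, $0\le\ell\le N$, $1\le i\le N$, which satisfy

$$\sum_{\ell\ge1}\lambda_\ell x_{\ell\ell}\ge\tfrac12.\tag{4}$$

Let the actions of $P_1$ be the vertices of this polytope, so that his policies correspond to its points. If he chooses $X$ and $P_2$ chooses $\ell$, the move is $\sum_ix_{\ell i}n_i$. We verify the conditions of lemma 3.

Property a) holds because all exit probabilities are equal. By (4), every $X$ has some $\ell\ge1$ with $x_{\ell\ell}\ge\frac12$. So (3), with $m_1=n_\ell$, gives b) with

$$\alpha=\kappa\theta_1+(1-\kappa)M+\delta .$$

If $g_0<\frac12$, the second alternative of c) holds for every $f$. Suppose that $g_0\ge\frac12$, and let $B:=\{i\ge1: g_i>\lambda_i\}$. Then $\sum_{i\in B}\lambda_i\le\frac12$. Put $\mu_i:=\lambda_i$ for $i\in B$ and $\mu_i:=\lambda_i-g_i$ for the other $i\ge1$. These numbers are nonnegative, with sum $g_0+\sum_{i\in B}g_i>0$. Define $X$ by

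$$x_{\ell\ell}:=1\quad(\ell\notin B\cup\{0\}),\qquad x_{\ell i}:=\mu_i\Big/\sum_j\mu_j\quad(\ell\in B\cup\{0\}).$$

Then (4) holds, and $\sum_\ell g_\ell x_{\ell i}=\lambda_i$ for all $i$. So the resulting move is $m$, and c) is verified.

Lemma 3 now gives $G(m)\le\kappa\alpha+(1-\kappa)M+\delta$. The same argument applies to every point of $R$, so $M\le\alpha+\delta/\kappa$. Substituting the value of $\alpha$ yields $M\le\theta+2\delta/\kappa+\delta/\kappa^2$. □

## 4. Construction of the discount factors

We now choose the exit probabilities. For a signal $c$, the function

$$e\mapsto\|A_{(1-e)1_c}-I\|$$

is continuous on $(0,1]$ and vanishes at $e=1$. If it takes the value $\eta/4$, let $e_c$ be the largest $e$ at which it does so. Otherwise call $c$ *neutral*, and provisionally put $e_c:=\varepsilon$ for an arbitrary $\varepsilon\in(0,1)$. Let $C_0$ be the set of neutral signals.

**Lemma 5.** *With these exit probabilities, assumption (2) holds.*

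**Proof.** For $0\le s\le1$ let $h(s):=\max_{q\in s\Sigma}\|A_q-I\|$. This function is continuous, and $h(0)=0$. It suffices to show that it never equals $\eta$.

Suppose that $h(s)=\eta$. Then lemma 4 applies to the simplex $s\Sigma$. By the choice of the $e_c$, its vertices satisfy $\|A_q-I\|\le\eta/4$. So its compensated moves and their mixtures have levels within $\eta/4$ of $\theta$. For every $q\in s\Sigma$ there is therefore a $z$ with $|z-\theta|\le\eta/4$ and $A_q(z)=\theta+O(\delta)$. It follows that

$$|A_q(\theta)-\theta|\le1.02\,\eta/4+O(\delta),\qquad\theta=\tfrac13,\tfrac23 .$$

By (1), $h(s)\le0.765\,\eta+O(\delta)<\eta$, a contradiction. □

Write $Z_c:=A_{q_c}^{-1}$. This map sends $[0,1]$ into $[-\frac12,\frac32]$, so $\|a\circ Z_c\|\le2\|a\|$ for every affine $a$. For a word $u=c_1\ldots c_n$ put

$$u_j:=c_1\ldots c_j,\qquad s_j:=\prod_{i\le j}(1-e_{c_i}).$$

Consider the decision process whose actions are the compensated moves. By lemmas 4 and 5, every policy yields $\theta+O(\delta)$. We may give the choice to either player, so *every strategy* yields $\theta+O(\delta)$. Take the strategy that uses $m_{c_1},\ldots,m_{c_n}$ and then $m_\ast$. Using both values of $\theta$ and (1), we obtain

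$$\Big\|\sum_{j=1}^ns_{j-1}e_{c_j}\,a_{u_{j-1}}\circ Z_{c_j}+s_na_u-I\Big\|=O(\delta).\tag{5}$$

The bound depends neither on $u$ nor on $\varepsilon$. For fixed $u$ let $\varepsilon$ tend to 0. Then (5) holds with $e_c=0$ and $Z_c=I$ for the neutral signals, and from now on we use these values.

We next show that (5) determines the maps $a_u$ up to $O(\delta)$.

**Lemma 6.** *There are $\beta:C\to[0,1]$ and $v:C\to\mathbb R$, with $\beta(c)=1$ precisely for $c\in C_0$, such that the maps $T_u$ of definition 1 satisfy*

$$\varphi(u\sigma)=T_u(\varphi(\sigma))+O(\delta)$$

*for all words $u$ and all sources $\sigma$.*

**Proof.** *Step 1: the maps.* Define $T_c$ by

$$e_cZ_c+(1-e_c)T_c=I.\tag{6}$$

For neutral $c$ this gives $T_c=I$, and we put $\beta(c)=1$, $v(c)=0$.

Let $c$ be non-neutral, and write $A=A_{q_c}$. Since $\eta/4=\|A-I\|\le(1-e_c)(1+\delta)$, we have $1-e_c\ge\eta/8$. The numbers $A(0)$ and $1-A(1)$ are at least $-\delta$, and one of them equals $\eta/4$. So the slope $b$ of $A$ satisfies $1-b\ge\eta/8$, and the fixed point $v(c):=A(0)/(1-b)$ lies in $[-1,2]$. By (6), $v(c)$ is also the fixed point of $T_c$, and the slope of $T_c$ is

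$$\beta(c):=1-\frac{e_c(1-b)}{(1-e_c)b}\le1-\frac{\eta}{8}e_c.\tag{7}$$

This slope may be negative; that will be corrected in step 2.

*Step 2: short words.* By (6),

$$s_{j-1}T_{u_{j-1}}=s_{j-1}e_{c_j}T_{u_{j-1}}\circ Z_{c_j}+s_jT_{u_j}.$$

Summing over $j$ shows that the left side of (5) vanishes if $a$ is replaced by $T$. Put $D_j:=\|a_{u_j}-T_{u_j}\|$, so that $D_0=0$. Subtracting, and using $\sum_{i\le j}s_{i-1}e_{c_i}=1-s_j$, we find

$$s_jD_j\le O(\delta)+2(1-s_j)\max_{i<j}D_i,\qquad 1\le j\le n.\tag{8}$$

Call $u$ *short* if $s_{n-1}\ge\frac34$. For a short word, (8) gives

$$\tfrac34\max_{j<n}D_j\le O(\delta)+\tfrac12\max_{j<n}D_j,$$

so this maximum is $O(\delta)$. Since $s_n\ge\frac34\cdot\frac\eta8$, another application of (8) gives

$$\|a_u-T_u\|=O(\delta)\quad\text{for all short }u.\tag{9}$$

Suppose that $\beta(c)<0$. The word $c$ is short, so (9) and lemma 2 give $\beta(c)=O(\delta)$. Moreover $e_c>b>\frac14$, so $c$ can occur in a short word only as its last signal. Hence (9) remains true if we replace every negative $\beta(c)$ by 0, keeping $v(c)$. The upper bound in (7) also remains true.

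*Step 3: arbitrary words.* Cut $u$ from left to right into blocks, ending a block as soon as the product of its factors $1-e_c$ falls below $\frac34$. All blocks are short. In each block except possibly the last, the $e_c$ have sum at least $\frac14$. By (7), the map $T$ of such a block has slope at most $\gamma:=\exp(-\eta/32)$.

Write $u=u'u''$, where $u'$ is the first block. Lemma 2, applied to the source $u''\sigma$, and (9) give

$$\varphi(u\sigma)=T_{u'}(\varphi(u''\sigma))+O(\delta).$$

Repeating this for the following blocks, we obtain a total error of at most $O(\delta)(1+\gamma+\gamma^2+\cdots)=O(\delta)$. □

It remains to find the payoff $t$ for plays that never stop. For a probability vector $\mu$ on $C$, let $\mu^\infty$ be the source of independent signals with distribution $\mu$.

**Lemma 7.** *There is a number $t$ such that $\varphi(\mu^\infty)=t+O(\delta)$ for all probability vectors $\mu$ on $C_0$.*

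**Proof.** If $C_0$ is empty, take $t=0$. Otherwise let $\mu,\nu$ be probability vectors on $C_0$. Put $\xi:=(\mu+\nu)/2$ and $D:=\varphi(\xi^\infty)-\varphi(\nu^\infty)$. It suffices to show that $D=O(\delta)$, since $\mu$ and $\nu$ may be interchanged. By lemma 6, a prefix of neutral signals changes the value of a source by $O(\delta)$. This also holds for $1-\varphi$, so we may assume $D\ge0$.

Consider the matrix

$$\begin{pmatrix}\mu&\nu\\ \nu&\nu\\ \text{exit to }\nu^\infty&\text{exit to }\xi^\infty\end{pmatrix}$$

with columns 0 and 1. If $f$ gives the third row probability zero, column 1 yields $\varphi(\nu^\infty)$. Otherwise column 0 produces a finite neutral word followed by $\nu^\infty$, and yields $\varphi(\nu^\infty)+O(\delta)$.

If $g_1\le\frac12$, then $P_1$ obtains the move $\xi$ by mixing the first two rows. If $g_1>\frac12$, the third row yields at least $\varphi(\nu^\infty)+D/2$. Lemma 1 i) therefore gives $D/2=O(\delta)$. □

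We can now prove the main theorem.

**Theorem 2.** *There is an absolute constant $\Lambda$ such that the following holds for every finite set $C$ and every bounded Borel function $\varphi$ on $C^\infty$.*

i) $d(\varphi)/\Lambda\le\Delta_1(\varphi)\le\Delta(\varphi)\le2d(\varphi)$.

ii) *If $\varphi$ is continuous, then $\Delta_1(\varphi)$, $\Delta(\varphi)$ and $\Delta_{\rm MDP}(\varphi)$ all lie between $d_0(\varphi)/\Lambda$ and $2d_0(\varphi)$.*

**Proof.** The upper bounds follow from theorem 1, since $\Delta_1\le\Delta$ and $d\le d_0$.

i) Let $\delta>\Delta_1(\varphi)$ and normalize as in section 2. Let $\psi$ be the memoryless criterion with the data $\beta,v,t$ of lemmas 6 and 7. We show that $\varphi(w)=\psi(w)+O(\delta)$ for every $w$.

Suppose first that $w\in uC_0^\infty$ for some word $u$. By lemma 1 ii) there is a probability vector $\mu$ on $C_0$ with $\varphi(w)\le\varphi(u\mu^\infty)+\delta$. By lemmas 6 and 7, the right side equals $T_u(t)+O(\delta)=\psi(w)+O(\delta)$.

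Otherwise $w$ contains infinitely many non-neutral signals. For its prefix $u_n$ of length $n$, lemma 1 ii) and lemma 6 give a number $z_n\in[-\delta,1+\delta]$ with

$$\varphi(w)\le T_{u_n}(z_n)+O(\delta).$$

The slope of $T_{u_n}$ tends to zero, so $T_{u_n}(z_n)\to\psi(w)$.

In both cases the opposite inequality follows from the other source in lemma 1 ii). Undoing the normalization, we have $d(\varphi)\le\Lambda\delta$ for every $\delta>\Delta_1(\varphi)$.

ii) Let $\varphi$ be continuous. Then $a_{c^n}$ tends to the constant $\varphi(cc\ldots)$ as $n\to\infty$, and so does $A_{(1-e)1_c}$ as $e\to0$. A constant map has distance at least $\frac12$ from $I$. Hence no signal is neutral, and $\psi$ is discounted. Constant criteria are discounted too, so $d_0(\varphi)\le\Lambda\Delta_1(\varphi)$.

Now start instead from $\delta>\Delta_{\rm MDP}(\varphi)$. Lemma 1 ii), lemma 1 iii), the normalization and lemma 2 use only decision processes, so they remain valid. Choose the $e_c$ as before; again no signal is neutral. In the decision process used for (5), a nonrandomized policy repeats one compensated move and yields exactly $\theta$. So (5) follows without lemmas 3, 4 and 5. Lemma 6 follows as before, and lemma 7 is not needed. The argument of i) then gives $d_0(\varphi)\le\Lambda\delta$. □

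## 5. Successive approximation

A discounted criterion $\psi$ turns any game form into an ordinary discounted Markov game. Choose $\bar\beta\in(0,1)$ with $\bar\beta\ge\max_c\beta(c)$ as its discount factor, and put

$$r(x,k,\ell):=\sum_{c,y}p(c,y|x,k,\ell)(1-\beta(c))v(c),\qquad p'(y|x,k,\ell):=\sum_cp(c,y|x,k,\ell)\frac{\beta(c)}{\bar\beta}.$$

The remaining probability leads to an absorbing state without rewards. By [13, theorem 4], standard successive approximation in this game yields, after finitely many steps, policies whose gap for $\psi$ is at most a prescribed $\varepsilon>0$.

**Theorem 3.** *Let $\varphi$ be continuous and $\varepsilon>0$. There is a discounted criterion $\psi$, independent of the game form, such that in every game form the policies obtained in this way have, for $\varphi$,*

$$\operatorname{gap}(f,g)\le2\Lambda\min\{\Delta(\varphi),\Delta_{\rm MDP}(\varphi)\}+3\varepsilon .$$

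*If in each state at most one player has a choice, the policies may be taken nonrandomized.*

**Proof.** Choose $\psi$ within $d_0(\varphi)+\varepsilon$ of $\varphi$ and apply theorem 2 ii). In the last case, all matrix games solved by the algorithm have a single row or a single column. □

Thus, for a continuous criterion, no method that delivers stationary strategies has a worst-case guarantee better by more than a constant factor. Theorem 3 also gives, for such criteria, a version with errors of the passage from decision processes to games in [9]. The error does not grow with the size of the game.

We finally return to stopping times. Let $B$ be a finite set. A *finite randomized stopping time* $\tau$ assigns to each $w=b_1b_2\ldots\in B^\infty$ a probability distribution $P^\tau_w$ on $\{1,2,\ldots\}$, such that $P_w^\tau(n)$ depends only on $b_1,\ldots,b_n$. We call it *memoryless* if the probability of $\tau>n$ is $\beta(b_1)\cdots\beta(b_n)$, for some $\beta:B\to[0,1)$.

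Take $C=B\times\{0,1\}$, where the second component $i_n$ of the $n$-th signal is the payoff for stopping at time $n$. The criterion of the game ended by $\tau$ is

$$\varphi_\tau:=\sum_nP^\tau_w(n)\,i_n .$$

The following theorem is a quantitative converse, in this setting, of the principle in [13, theorem 3].

**Theorem 4.** *For every finite randomized stopping time $\tau$, both $\Delta(\varphi_\tau)$ and $\Delta_{\rm MDP}(\varphi_\tau)$ are within absolute constant factors of the total variation distance*

$$\vartheta(\tau):=\inf_{\tau'\ \rm memoryless}\ \sup_w\ \tfrac12\sum_n|P^\tau_w(n)-P^{\tau'}_w(n)| .$$

**Proof.** By Dini's theorem, the probability of $\tau>n$ tends to zero uniformly in $w$. So $\varphi_\tau$ is continuous, and by theorem 2 ii) it suffices to compare $\vartheta(\tau)$ with $d_0(\varphi_\tau)$. The supremum in the definition of $\vartheta$ equals $\sup|\varphi_\tau-\varphi_{\tau'}|$, and $\varphi_{\tau'}$ is discounted. Hence $d_0(\varphi_\tau)\le\vartheta(\tau)$.

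Conversely, let a discounted $\psi$ be within $\varepsilon$ of $\varphi_\tau$. We show that $\vartheta(\tau)=O(\varepsilon)$. Since $\vartheta\le1$, we may assume that $\varepsilon$ is small.

Fix $b\in B$ and write $\beta_i:=\beta(b,i)$. The constant sequences give $|v(b,i)-i|\le\varepsilon$. The sequences $(b,i)^n(b,1-i)^\infty$ then show that $\beta_0^n$ and $\beta_1^n$ are both within $O(\varepsilon)$ of the probability of $\tau>n$ on $bb\ldots$. Therefore

$$\frac{\beta_1-\beta_0}{(1+\beta_0)(1-\beta_0\beta_1)}=\sum_{n\ge1}(1-\beta_0)\beta_0^{n-1}(\beta_1^n-\beta_0^n)=O(\varepsilon).$$

As $1-\beta_0\beta_1\le2(1-\beta_0)+|\beta_1-\beta_0|$, it follows that $\beta_1-\beta_0=O(\varepsilon)(1-\beta_0)$.

Let $\tau'$ be memoryless with factors $\beta(b):=\beta(b,0)$. On $[-1,2]$, the maps $T_{(b,i)}$ belonging to $\psi$ and to $\varphi_{\tau'}$ differ by $O(\varepsilon)(1-\beta(b))$. Replacing these maps one at a time gives

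$$|\psi-\varphi_{\tau'}|\le O(\varepsilon)\sum_n\beta(b_1)\cdots\beta(b_{n-1})(1-\beta(b_n))=O(\varepsilon).$$

Hence $\sup|\varphi_\tau-\varphi_{\tau'}|=O(\varepsilon)$. □

**Remark 2.** If $B$ has one element, $\varphi_\tau$ is an arbitrary weighted average of rewards 0 and 1. The price of stationarity is then of the same order as the total variation distance from the weights to the geometric distributions.

## 6. Some final remarks

Theorem 2 i) needs stationary strategies for both players. Let $C=\{0,1\}$, and let $\varphi$ be the indicator of the sequences with finitely many ones. Then $P_1$ always has stationary $\varepsilon$-optimal strategies [5]. However $d(\varphi)=\frac12$. Indeed, $\varphi$ ignores every prefix, whereas a nonconstant memoryless criterion is nearly constant after a long run of a signal with $\beta(c)<1$.

The same argument gives $d(\varphi)=\frac12$ for the limit superior of the average reward, for which $\Delta_{\rm MDP}(\varphi)=0$. So continuity cannot be omitted from the statement about $\Delta_{\rm MDP}$.

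That statement uses both maximizing and minimizing decision processes, while the exact theorem of Kozachinskiy [10] needs only maximizing ones. We do not know whether these suffice when errors are allowed. Nor have we treated strategies with a prescribed finite memory or a clock.

The constant $\Lambda$ that results from the proof is very large, and no attempt has been made to reduce it. The approximating criterion is explicit, however. Once $\sigma_0$ and $\sigma_1$ are chosen, $\beta(c)$ and $v(c)$ are computed from the two sequences $\varphi(c^n\sigma_0)$ and $\varphi(c^n\sigma_1)$ alone.

## References

[1] Blackwell, D.; Discrete dynamic programming. Ann. Math. Statist. 33 (1962), 719-726.

[2] Blackwell, D. and Ferguson, T.S.; The big match. Ann. Math. Statist. 39 (1968), 159-163.

[3] Bouyer, P., Oualhadj, Y., Randour, M. and Vandenhove, P.; Arena-independent finite-memory determinacy in stochastic games. arXiv:2102.10104.

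[4] Chambers, C.P. and Echenique, F.; Decision theory and the "almost implies near" phenomenon. Preprint, 2025.

[5] Chatterjee, K., Alfaro, L. de and Henzinger, T.A.; The complexity of quantitative concurrent parity games. Proc. 17th ACM-SIAM Symposium on Discrete Algorithms (2006), 678-687.

[6] Chatterjee, K., Doyen, L. and Singh, R.; On memoryless quantitative objectives. arXiv:1104.3211.

[7] Epstein, L.G.; Stationary cardinal utility and optimal growth under uncertainty. J. Economic Theory 31 (1983), 133-152.

[8] Everett, H.; Recursive games. Annals of Mathematics Studies No. 39 (Princeton, 1957), 47-78.

[9] Gimbert, H. and Zielonka, W.; Pure and stationary optimal strategies in perfect-information stochastic games with global preferences. arXiv:1611.08487.

[10] Kozachinskiy, A.; Continuous positional payoffs. arXiv:2012.09047.

[11] Shapley, L.S.; Stochastic games. Proc. Nat. Acad. Sci. USA 39 (1953), 1095-1100.

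[12] Thuijsman, F. and Vrieze, O.J.; Note on recursive games. Game Theory and Economic Applications, Lecture Notes in Economics and Mathematical Systems 389 (1992), 133-145.

[13] Wal, J. van der; The method of successive approximations for the discounted Markov game. Memorandum COSOR 75-02, Technological University Eindhoven, 1975.

[14] Wessels, J.; Stopping times and Markov programming. Transactions of the 7th Prague Conference and the 1974 European Meeting of Statisticians (1977).
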